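# A Sharp $T^{-(1-1/L)}$ Stepsize Threshold for Unprojected Q-Learning with Depth-$L$ ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the stepsize alone can keep Q-learning with a neural network from diverging. For ReLU networks of arbitrary width, Brandfonbrener and Bruna (ICLR'20) ruled out divergence of the values under expected, continuous-time policy evaluation, and left sampled updates and Q-learning open. We prove a guarantee for the sampled algorithm, including replay and a target network, when the greedy action is taken with probability larger than $\gamma^2$. For depth $L$ and horizon $T$, a stepsize $cT^{-(1-1/L)}$ keeps the time-averaged squared values bounded independently of $T$, with no condition on width, mixing, or curvature. This order is sharp: a larger constant $c$ allows values exponential in $T$. With weight normalization, the sharp order becomes $1/\log T$ at every depth. The proofs show that the weight norm and the movement of the bootstrap target control each other.

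## 1 Introduction

Q-learning (Watkins and Dayan, 1992) trains a value estimate toward a target computed from the estimate itself. With a neural network, a replay buffer, and a target network, it becomes the DQN algorithm (Mnih et al., 2015).

The update is not the gradient of a fixed loss, and it can diverge. This happens with linear features under off-policy sampling (Baird, 1995), and with a nonlinear parametrization even on-policy (Tsitsiklis and Van Roy, 1997). In experiments with deep networks, however, unbounded divergence is uncommon (van Hasselt et al., 2018).

Brandfonbrener and Bruna (2020) gave an explanation that holds at every width. For homogeneous networks, the expected continuous-time flow of on-policy temporal difference (TD) learning returns to a bounded set of value functions. They left the extension to sampled updates, off-policy data, and Q-learning for future work.

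Standard stochastic approximation arguments do not give this extension. The weights may grow while the values stay bounded, and the gradients of a deep network grow with its weights. A stepsize that is safe early in training may therefore become unsafe later.

**Table 1.** Stability results for TD learning and Q-learning.

| Paper | Function class | Sampled updates | Q-learning | No projection |
|---|---|:-:|:-:|:-:|
| Lee and Orabona (2025) | linear | ✓ | ✗ | ✓ |
| Meyn (2023); Liu et al. (2025) | linear | ✓ | ✓ | ✓ |
| Cai et al. (2019); Xu and Gu (2020) | wide ReLU | ✓ | ✓ | ✗ |
| Cayci et al. (2021) | wide two-layer ReLU | ✓ | ✗ | ✓ |
| Brandfonbrener and Bruna (2020) | ReLU, any width and depth | ✗ | ✗ | ✓ |
| **This paper**, Theorem 4.1 | ReLU, any width and depth | ✓ | ✓ | ✓ |

**Contributions.** We prove the extension and determine the order of the largest stepsize for which it holds.

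- For depth-$L$ ReLU networks, this order is $T^{-(1-1/L)}$. It cannot be improved even on chains with constant mixing time (Theorems 4.1 and 4.3).
- For weight-normalized networks, it is $1/\log T$. The logarithm is caused by bootstrapping (Theorem 4.4).
- For policy evaluation, the predictions compete with the best linear readout of the learned features. With normalization, the additive error is $O(\log T/\sqrt T)$ at every depth (Corollary 4.5).

## 2 Related Work

Tsitsiklis and Van Roy (1997) proved convergence of linear TD on ergodic chains. Schapire and Warmuth (1996) analyzed linear TD methods on arbitrary sequences, and we follow them in comparing sums of squares along a trajectory. Lee and Orabona (2025) bounded the iterates of unprojected linear TD by an induction that needs no contraction. We use this form of induction in Lemma 5.2.

For linear Q-learning, Melo et al. (2008) and Chen et al. (2022) assume that the second moment of the visited values dominates that of the discounted greedy values. Meyn (2023) showed that nearly greedy behavior gives stability, using a tamed softmax policy. Liu et al. (2025) added rates, and Mehta and Meyn (2026) examined the limits of convergence claims in this setting. Our use of nearly greedy actions follows this line of work.

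Finite-time analyses of neural TD and Q-learning typically keep a wide network close to its linearization (Cai et al., 2019; Xu and Gu, 2020; Cayci et al., 2021; Ke et al., 2024). Mean-field analyses let the features move, but also rely on large width (Agazzi and Lu, 2019; Zhang et al., 2020).

Normalization is widely used to stabilize value learning (Elsayed et al., 2024), and Gallici et al. (2025) analyze layer normalization combined with $\ell_2$ regularization. We study weight normalization (Salimans and Kingma, 2016) without regularization. That scale-invariant weights reduce their own effective stepsize is known from supervised learning (Arora et al., 2019).

## 3 Notation and Assumptions

Norms are Euclidean, or Frobenius for matrices. For a real sequence, write $\|x\|_n^2=\sum_{t=0}^{n-1}x_t^2$.

### 3.1 The Environment

The state space is arbitrary, the action set $\mathcal A$ is finite, and $\gamma\in[0,1)$. After taking $a_t$ in $s_t$, the learner sees a reward with $|r_t|\le r_\infty$, where $r_\infty>0$, and a next state $s_{t+1}$. Both may depend on the entire history. The current action-value estimate is $Q_{\theta_t}$.

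**Assumption 3.1.** Given the history, $a_t$ maximizes $Q_{\theta_t}(s_t,\cdot)$ with probability at least $p>\gamma^2$.

We write
$$\mu=1-\gamma/\sqrt p\in(0,1].$$
An $\epsilon$-greedy policy has $p=1-\epsilon+\epsilon/|\mathcal A|$, so the choice $\gamma=0.99$, $\epsilon=0.01$ is covered. With a single action, we obtain TD(0), with $p=1$ and $\mu=1-\gamma$. Treating state-action pairs as states then covers SARSA under any behavior policy.

### 3.2 The Networks

For $z=(s,a)$, let $g(\theta,z)$ be the gradient of $Q_\theta(z)$ returned by backpropagation. We consider two classes of networks, each with a constant $G\ge1$.

**Assumption 3.2 (depth $L$).** There is a diagonal matrix $D$ with entries in $[1/L,1]$ such that
$$\langle D\theta,g(\theta,z)\rangle=Q_\theta(z).$$
For every $R\ge1$, on the ball $\|\theta\|\le R$, we have $|Q_\theta(z)|\le GR^L$ and $\|g(\theta,z)\|\le GR^{L-1}$, and $\theta\mapsto Q_\theta(z)$ is $GR^{L-1}$-Lipschitz.

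Write $\|\theta\|_D^2=\langle D\theta,\theta\rangle$, so that $\|\theta\|_D^2\le\|\theta\|^2\le L\|\theta\|_D^2$.

**Assumption 3.3 (normalized).** The parameters are $\theta=(w,v^1,\dots,v^K)$, with $\|v^k_0\|\ge1$ at initialization, and
$$Q_\theta(z)=\langle w,\phi(\hat v,z)\rangle,\qquad \hat v=\big(v^k/\|v^k\|\big)_{k\le K}.$$
The map $\phi$ has norm at most $G$ and is $G$-Lipschitz in $\hat v$. The $w$-block of $g$ is $\phi$. Its $v^k$-block is orthogonal to $v^k$ and has norm at most $G\|w\|/\|v^k\|$.

**Lemma 3.4.** A fully connected ReLU network with $L$ affine layers, with or without biases, and with inputs of norm at most one satisfies Assumption 3.2 with $G=L+1$. If the parameters of each hidden layer are divided by their norm, it satisfies Assumption 3.3 with $G=L+1$ and $K=L-1$.

These constants do not depend on the widths. The proof is in Appendix A.

## 4 Unprojected Deep Q-Learning

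> **Algorithm 1. Q-learning with replay and a target network**
>
> **Input:** $\theta_0$, stepsize $\eta$, horizon $T$, buffer size $B\ge1$, target lag $\tau\ge0$, and $B-1$ arbitrary transitions indexed by $-B+1,\dots,-1$.
>
> For $t=0,\dots,T-1$:
> 1. Take $a_t$ and observe $r_t,s_{t+1}$.
> 2. Draw $j_t$ uniformly from $\{t-B+1,\dots,t\}$, independently of the history.
> 3. Let $\theta_t^-$ be any of $\theta_{\max(t-\tau,0)},\dots,\theta_t$.
> 4. Set $X_t=Q_{\theta_t}(s_{j_t},a_{j_t})$, $\;Y_t=\max_aQ_{\theta_t^-}(s_{j_t+1},a)$, and $\delta_t=r_{j_t}+\gamma Y_t-X_t$.
> 5. Update $\theta_{t+1}=\theta_t+\eta\,\delta_t\,g(\theta_t,(s_{j_t},a_{j_t}))$.

Online Q-learning is the case $B=1$, $\tau=0$. We measure stability by the TD error $\delta_t$ and by the estimated value of the current state,
$$m_t=\max_aQ_{\theta_t}(s_t,a).$$
For a failure probability $\beta\in(0,1]$, define
$$N=B+\tau,\qquad \Gamma=N+\frac{6\log(3/\beta)}{\mu}.$$

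**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold. Suppose that $\bar E$ and $\eta$ satisfy
$$\bar E\ge\max\Big\{1,\;2\|\theta_0\|_D^2+\frac{20\eta Tr_\infty^2}{\mu}\Big\},\qquad \eta\, G^2(L\bar E)^{L-1}\le\frac{\mu}{1040L\Gamma}.\tag{1}$$
Then, with probability at least $1-\beta$, we have $\|\theta_t\|_D^2\le\bar E$ for all $t\le T$, and
$$\sum_{t<T}\big(p\,m_t^2+\delta_t^2\big)\le\frac{61\bar E}{\eta\mu}.\tag{2}$$

**Where the exponent comes from.** The squared weight norm can reach order $\eta T$, so the squared gradient norm can reach order $(\eta T)^{L-1}$. Condition (1) asks that $\eta(\eta T)^{L-1}$ be small. The numerical constants are not optimized.

**Corollary 4.2.** Under Assumptions 3.1 and 3.2, let $\eta=cT^{-(1-1/L)}$, where
$$0<c\le\frac{\mu}{1040\,\Gamma G^2L^L\,(1+2\|\theta_0\|^2+20r_\infty^2/\mu)^{L-1}}.$$
Then, with probability at least $1-\beta$,
$$\frac1T\sum_{t<T}\big(p\,m_t^2+\delta_t^2\big)\le\frac{1220\,r_\infty^2}{\mu^2}+\frac{61(1+2\|\theta_0\|^2)}{c\,\mu\,T^{1/L}}.$$

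*Proof.* Take $\bar E=1+2\|\theta_0\|^2+20\eta Tr_\infty^2/\mu$. Since $c\le1$, we have $\bar E\le T^{1/L}(1+2\|\theta_0\|^2+20r_\infty^2/\mu)$, so (1) holds. ∎

For $p=1$, the leading term has order $r_\infty^2/(1-\gamma)^2$, which the true values can attain. The total stepsize $\eta T$ tends to infinity, so the weights are not confined near their initialization. Appendix E gives a schedule that does not use $T$.

**Can the stepsize be larger?** Its order cannot, even for TD(0).

**Theorem 4.3.** Let $L\ge2$, $|\mathcal A|=1$, $B=1$, and $\tau=0$. The following examples use rewards in $\{0,1\}$ and a bias-free ReLU network of depth $L$ and width one, with $\|\theta_0\|^2=L$.

(a) If $\gamma>0$, $T\ge4$, and $\eta\ge16\gamma^{-1/L}T^{-(1-1/L)}$, there is a finite ergodic Markov reward process on which, surely,
$$\max_{t<T}m_t\ge\frac{\gamma}{24}\,3^{\lfloor T/4\rfloor}.$$

(b) There is $c_L>0$ with the following property. Fix $\gamma\in[0,1)$ and $\lambda\ge1$, and let $\eta=\lambda T^{-(1-1/L)}$. For all large $T$, there is a Markov reward process with $O(\log T)$ states and mixing time $O(1)$ on which
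$$\frac1T\sum_{t<T}m_t^2\ge c_L\lambda^L$$
with probability at least $1/10$.

Part (b) includes $\gamma=0$, which is least-squares regression. In the worst case, nearly greedy Q-learning thus tolerates stepsizes of the same order in $T$ as supervised learning. The examples depend on $T$ and $\eta$, so they establish sharpness for guarantees that are uniform over environments.

**What does normalization change?** It removes the polynomial dependence on the horizon.

**Theorem 4.4.** (a) Let Assumptions 3.1 and 3.3 hold, and set
$$\bar E=1+2\|w_0\|^2+\frac{20\eta Tr_\infty^2}{\mu},\qquad J=K\log\!\Big(1+T\bar E\big(r_\infty+2\sqrt{\bar E}\big)^2\Big).$$
If $1040\,\eta G^2(\Gamma+N^2J)\le\mu$, then with probability at least $1-\beta$, we have $\|w_t\|^2\le\bar E$ for all $t\le T$, and (2) holds.

(b) Let $\gamma>0$, $|\mathcal A|=1$, $B=1$, and $\tau=0$. For all $T\ge T_0(\gamma)$ and $\eta\ge1/\log T$, there is a finite ergodic Markov reward process, with rewards in $\{0,1\}$, on which one normalized ReLU unit surely gives
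$$\frac1T\sum_{t<T}m_t^2\ge\frac1{128}\,T^{\gamma^2\min(\eta,1)/100}.$$

For $\eta\le1$ we have $J=O(\log T)$. Hence the average stays bounded for $\eta=c/\log T$ with $c$ small, and it is unbounded in the worst case whenever $\eta\log T\to\infty$.

Regression does not need this logarithm. If $\gamma=0$ and $\eta G^2\le1$, expanding the update gives $\|w_{t+1}\|^2\le\|w_t\|^2+\eta(r_\infty^2-X_t^2)$, so a constant stepsize is stable.

**Do stable stepsizes allow learning?** For policy evaluation, the same bounds give an accuracy guarantee. Write $m_t=\langle w_t,\phi_t\rangle$, where $w_t$ is the output layer and $\phi_t$ is its input at time $t$.

**Corollary 4.5.** Run online TD(0) with either network of Lemma 3.4 on a Markov reward process with value function $V^*$. For every fixed $U$ and all large $T$,
$$\mathbb E\,\frac1T\sum_{t<T}\big(m_t-V^*(s_t)\big)^2\le\frac1{1-\gamma}\,\mathbb E\min_{\|u\|\le U}\frac1T\sum_{t<T}\big(\langle u,\phi_t\rangle-V^*(s_t)\big)^2+\varepsilon_T.$$
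Without normalization, $\eta=T^{-L/(L+1)}$ gives $\varepsilon_T=O(T^{-1/(L+1)})$. With normalization, $\eta=T^{-1/2}$ gives $\varepsilon_T=O(\log T/\sqrt T)$. The constants and the required size of $T$ depend only on $L,\gamma,r_\infty,U$, and $\|\theta_0\|$.

Appending fixed features of norm at most one to $\phi_t$ preserves both assumptions, with $G+1$ in place of $G$ and with $D=1$ on the new weights. The network then competes with every bounded linear predictor in those features, whatever its hidden layers do.

### 4.1 Detailed Comparison with Earlier Guarantees

**Homogeneous networks.** Brandfonbrener and Bruna (2020) bound the limit inferior of the value norm along the expected on-policy flow. They also compare with a linear baseline when fixed features are appended. Theorem 4.1 and Corollary 4.5 give finite-time bounds for the sampled algorithm, and the former includes control. The dependence of the stepsize on depth is invisible in continuous time.

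**Linear Q-learning.** Meyn (2023) and Liu et al. (2025) bound the parameters independently of time, using ergodicity and the conditioning of the features. No such bound holds uniformly over our environments: Appendix D.1 produces $\|\theta_t\|^2\ge\eta T/16$. The order of $\bar E$ is therefore tight as well.

**Wide networks.** Linearization yields error bounds relative to a kernel class, which our stability theorems do not. Those results need large width and random initialization. Ours hold at every width and from every initialization.

## 5 Proof Outline and Relation to Earlier Arguments

**Earlier work: a negative drift.** For linear features, curvature turns the expected update into a drift of order $-\|\theta\|^2$ far from the origin. This drift absorbs the sampling and discretization errors. A network can have large weights and small outputs, so it has no such drift.

**Earlier work: homogeneity in continuous time.** Euler's identity expresses the derivative of $\|\theta\|^2$ through the values alone, and stationarity compares the values before and after a transition. Our predictions and targets come from different networks, and there is no stationary distribution.

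**Our approach: bounding the movement of the target.** Under Assumption 3.2,
$$\|\theta_{t+1}\|_D^2\le\|\theta_t\|_D^2+2\eta\delta_tX_t+\eta^2\delta_t^2\|g_t\|^2,\tag{3}$$
where $g_t$ is the gradient used at step $t$. The product $\delta_tX_t$ contains $-X_t^2$, which must absorb $\gamma X_tY_t$.

A value used as a target is later used as a prediction whenever the greedy action is taken, except that the network moves in between. We measure this movement by
$$c_t=\sup_z|Q_{\theta_{t+1}}(z)-Q_{\theta_t}(z)|,\qquad C_n=\|c\|_{n-1}.$$
Note that $C_n$ depends only on $\theta_0,\dots,\theta_{n-1}$.

**Lemma 5.1.** Let Assumption 3.1 hold and fix $M>0$. With probability at least $1-\beta$, for every $1\le n\le T$ such that $\sup_{t<n,\,z}|Q_{\theta_t}(z)|\le M$,
$$\gamma\|Y\|_n\le\Big(1-\frac\mu2\Big)\|X\|_n+4NC_n+6M\sqrt\Gamma,\tag{4}$$
$$\sqrt p\,\|m\|_n\le2\|X\|_n+2NC_n+3M\sqrt\Gamma.\tag{5}$$
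If $p=B=1$, this holds surely.

Bounded weights make $C_n$ small. A small $C_n$ makes (4) strong enough to bound the weights through (3). The next lemma closes this loop by induction.

**Lemma 5.2.** Let $E_t\ge0$ be a sequence, and let the constants $\bar E,M,\kappa,J$ satisfy
$$\bar E\ge2E_0+\frac{20\eta Tr_\infty^2}{\mu},\qquad 64N\kappa\le\mu,\qquad 1040\,\eta M^2(\Gamma+N^2J)\le\mu\bar E.$$
Suppose that, for each $1\le n\le T$, the bounds $E_0,\dots,E_{n-1}\le\bar E$ imply:

1. $\sup_z|Q_{\theta_t}(z)|\le M$ for $t<n$;
2. $E_{t+1}\le E_t+2\eta\delta_tX_t+\eta\kappa\delta_t^2$ for $t<n$;
3. $C_n\le\kappa\|\delta\|_n+M\sqrt J$.

Then, on the event of Lemma 5.1, we have $E_t\le\bar E$ for all $t\le T$, and (2) holds.

For unnormalized networks, we take $E_t=\|\theta_t\|_D^2$ and $J=0$. For normalized networks, we take $E_t=\|w_t\|^2$. A single update may then rotate a hidden layer by a large angle, but it must also increase the norm of that layer. As a result, the squared rotations sum to $J=O(\log T)$. Appendices B and C give the details.

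**Accuracy of the predictions.** We now prove Corollary 4.5, using the values of $M,\kappa,J$ from Appendix C.

*Proof.* For large $T$, the stated stepsizes satisfy Theorem 4.1, with $\bar E$ as in Corollary 4.2, or Theorem 4.4(a). We take $\beta=1$. Since $p=B=1$, the conclusions hold surely. Moreover, $m_t=X_t$ and $\eta\|\phi_t\|^2\le\kappa$.

Let $H=r_\infty/(1-\gamma)$ and define
$$e_t=X_t-V^*(s_t),\qquad e'_t=Y_t-V^*(s_{t+1}),\qquad q_t=\langle u,\phi_t\rangle-V^*(s_t).$$
The sequence $\xi_t=r_t+\gamma V^*(s_{t+1})-V^*(s_t)$ is a martingale difference bounded by $2H$, and $\delta=\xi-(e-\gamma e')$. Summing the expansion of $\|w_{t+1}-u\|^2$ over $t<T$ gives
$$2\langle e-\gamma e',e-q\rangle\le\frac{\|w_0-u\|^2}{\eta}+\kappa\|\delta\|_T^2+2\langle\xi,e-q\rangle.$$
The left side equals $\|e\|_T^2-\gamma^2\|e'\|_T^2-\|q\|_T^2+\|e-\gamma e'-q\|_T^2$.

Set $\Delta=C_T+M+H$. Since $|e'_t-e_{t+1}|\le c_t$ for $t\le T-2$, we have $\|e'\|_T\le\|e\|_T+\Delta$. Convexity of the square then gives $\gamma^2\|e'\|_T^2\le\gamma\|e\|_T^2+\Delta^2/(1-\gamma)$. Hence, simultaneously for all $\|u\|\le U$,
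$$(1-\gamma)\|e\|_T^2\le\|q\|_T^2+\frac{\Delta^2}{1-\gamma}+\frac{(\|w_0\|+U)^2}{\eta}+\kappa\|\delta\|_T^2+2\sum_t\xi_tX_t+2U\Big\|\sum_t\xi_t\phi_t\Big\|.$$

Minimize over $u$ and take expectations. The sum $\sum_t\xi_tX_t$ has mean zero. The last term has mean at most $4UH\sqrt{T\kappa/\eta}\le2U^2/\eta+2H^2\kappa T$.

Because $\eta T\ge1$, we have $\bar E=O(\eta T)$, $\|\delta\|_T^2=O(T)$, and $M^2=O(\kappa T)$. Item 3 of Lemma 5.2 bounds $C_T$, so
$$\varepsilon_T=O\Big(\frac1{\eta T}+\kappa(1+J)\Big).$$
Without normalization, $J=0$ and $\kappa=O(\eta(\eta T)^{L-1})$. With normalization, $J=O(\log T)$ and $\kappa=O(\eta)$. Substituting the stepsizes completes the proof. ∎

## 6 Conclusion

Nearly greedy Q-learning with a ReLU network has bounded time-averaged values for stepsizes up to order $T^{-(1-1/L)}$. With weight normalization, this extends to order $1/\log T$. Both orders are sharp.

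The guarantee for control concerns visited states and does not bound the quality of the policy. The admissible stepsize also shrinks with the buffer size and the target lag, and we do not claim that this dependence is optimal. Adam, residual blocks, and layer normalization lie outside our assumptions, and we leave their thresholds open.

## References

- A. Agazzi and J. Lu (2019). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- S. Arora, Z. Li, and K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- L. Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- D. Brandfonbrener and J. Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Q. Cai, Z. Yang, J. D. Lee, and Z. Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
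- S. Cayci, S. Satpathi, N. He, and R. Srikant (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*.
- M. Elsayed, G. Vasan, and A. R. Mahmood (2024). Streaming deep reinforcement learning finally works. arXiv:2410.14606.
- M. Gallici et al. (2025). Simplifying deep temporal difference learning. *ICLR*.
- Z. Ke, Z. Wen, and J. Zhang (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- D. Kunin, A. Yamamura, C. Ma, and S. Ganguli (2023). The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*.
- W.-C. Lee and F. Orabona (2025). A robust $\widetilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052.
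- X. Liu, Z. Xie, and S. Zhang (2025). Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set. *ICML*.
- P. Mehta and S. Meyn (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- F. S. Melo, S. P. Meyn, and M. I. Ribeiro (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- S. Meyn (2023). Stability of Q-learning through design and optimism. arXiv:2307.02632.
- V. Mnih et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- T. Salimans and D. P. Kingma (2016). Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*.
- R. E. Schapire and M. K. Warmuth (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*.
- J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
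- H. van Hasselt et al. (2018). Deep reinforcement learning and the deadly triad. arXiv:1812.02648.
- C. Watkins and P. Dayan (1992). Q-learning. *Machine Learning*.
- P. Xu and Q. Gu (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*.
- Y. Zhang, Q. Cai, Z. Yang, Y. Chen, and Z. Wang (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.

## Appendix A. Proof of Lemma 3.4

Let $\sigma$ be the ReLU and $h_0$ the input. Write $u_l=W_lh_{l-1}+b_l$, $h_l=\sigma(u_l)$, and $Q=(u_L)_a$. Let $\zeta_l$ be the backpropagated derivative with respect to $u_l$.

Set $S_l=\langle\zeta_l,u_l\rangle$ and $S_0=\langle\zeta_1,W_1h_0\rangle$. The identity $\sigma'(u)u=\sigma(u)$ holds for any convention $\sigma'(0)\in[0,1]$, and gives
$$\langle W_l,\nabla_{W_l}Q\rangle=S_{l-1},\qquad\langle b_l,\nabla_{b_l}Q\rangle=S_l-S_{l-1}.$$
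Let $D$ equal $1/L$ on each $W_l$ and $l/L$ on $b_l$. Then
$$\langle D\theta,g\rangle=\frac1L\sum_{l=1}^L\big(lS_l-(l-1)S_{l-1}\big)=S_L=Q.$$
This is the weighted Euler identity for quasi-homogeneous networks (Kunin et al., 2023).

Suppose each layer $(W_l,b_l)$ has norm at most $R\ge1$. By induction, $\|(h_l,1)\|^2\le(l+2)R^{2l}$ and $\|\zeta_l\|\le R^{L-l}$. Hence $|Q|\le\sqrt{L+1}\,R^L$, and the gradient in layer $l$ has norm at most $\sqrt{l+1}\,R^{L-1}$. The same quantity bounds the Lipschitz constant in layer $l$ alone. Changing one layer at a time and using $\sum_{l\le L}(l+1)\le(L+1)^2$ proves Assumption 3.2.

For the normalized network, let $w=(W_L,b_L)$, and let $\phi$ contain $(h_{L-1},1)$ in the block of action $a$. The estimates above with $R=1$ bound the norm and the Lipschitz constant of $\phi$. By the chain rule, the gradient in $v^k$ is the layer gradient, projected orthogonally to $v^k$ and divided by $\|v^k\|$. This proves Assumption 3.3. ∎

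## Appendix B. Proof of Lemma 5.1

**A concentration bound.** Let $Z_t\in[0,1]$ be adapted, with conditional means $\bar Z_t$, and set $\epsilon=\mu/3$. By convexity of the exponential,
$$\exp\Big(\epsilon\sum_{t<n}Z_t-(e^\epsilon-1)\sum_{t<n}\bar Z_t\Big),\qquad\exp\Big((1-e^{-\epsilon})\sum_{t<n}\bar Z_t-\epsilon\sum_{t<n}Z_t\Big)$$
are supermartingales. By Ville's inequality, each stays below $3/\beta$ for all $n$ with probability at least $1-\beta/3$.

We have $e^\epsilon-1\le\epsilon(1+\epsilon)$ and $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. Thus each of the following holds for all $n$ with that probability:
$$\sum_{t<n}Z_t\le(1+\epsilon)\sum_{t<n}\bar Z_t+\Gamma-N,\qquad\sum_{t<n}\bar Z_t\le(1+\epsilon)\sum_{t<n}Z_t+\Gamma-N.\tag{6}$$

**Three applications.** Define
$$x_t=Q_{\theta_t}(s_t,a_t),\qquad y_t=\max_aQ_{\theta_t}(s_{t+1},a),$$
with $x_t=y_t=0$ for $t<0$. Write $\tilde x_t=x_{j_t}$, $\tilde y_t=y_{j_t}$, and $[u]=\min(u^2/M^2,1)$.

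- Apply the second inequality in (6) to $Z_t=[m_t]\mathbf 1\{a_t\text{ is greedy}\}$. Here $Z_t\le[x_t]$ and $\bar Z_t\ge p[m_t]$.
- Apply the second inequality to $Z_t=[\tilde x_t]$, conditioning just before $j_t$ is drawn. Each index $0\le j\le n-B$ lies in exactly $B$ of the first $n$ buffers, so $\sum_{t<n}\bar Z_t\ge\sum_{t<n}[x_t]-B$.
- Apply the first inequality to $Z_t=[\tilde y_t]$, with the same conditioning. Each index lies in at most $B$ buffers, so $\sum_{t<n}\bar Z_t\le\sum_{t<n}[y_t]$.

All three hold with probability at least $1-\beta$. If $p=B=1$, they hold surely, because $Z_t=\bar Z_t$.

Fix $n$ as in the lemma, so that the truncations are inactive, and drop the subscript $n$. With $\nu=\sqrt{1+\epsilon}$ and $h=M\sqrt\Gamma$, taking square roots gives
$$\sqrt p\,\|m\|\le\nu\|x\|+h,\qquad\|x\|\le\nu\|\tilde x\|+h,\qquad\|\tilde y\|\le\nu\|y\|+h.\tag{7}$$

**Movement of the network.** If $j_t\ge0$, both $|X_t-\tilde x_t|$ and $|Y_t-\tilde y_t|$ are at most $\sum_{k=\max(t-N,0)}^{t-1}c_k$. By Minkowski's inequality, this sequence has norm at most $NC$.

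There are fewer than $B$ times with $j_t<0$. At those times, $\tilde x_t=0$ and $|Y_t|\le M$. Finally, $|y_t-m_{t+1}|\le c_t$ for $t\le n-2$, and $|y_{n-1}|\le M$. Therefore,
$$\|\tilde x\|\le\|X\|+NC,\qquad\|Y\|\le\|\tilde y\|+NC+h,\qquad\|y\|\le\|m\|+C+h.\tag{8}$$

Combining (7) and (8) yields
$$\sqrt p\,\|m\|\le\nu^2\|X\|+\nu^2NC+(\nu+1)h,\qquad\|Y\|\le\nu\|m\|+(\nu+1)NC+(\nu+2)h.$$
Since $\nu^2\le4/3$, the first inequality implies (5). Using $\gamma=(1-\mu)\sqrt p\le1$, we also get
$$\gamma\|Y\|\le(1-\mu)\nu^3\|X\|+(\nu^3+\nu+1)NC+(\nu^2+2\nu+2)h.$$
The last two coefficients are at most $4$ and $6$. Moreover, $(1-\mu)\nu^3\le(1-\mu/2)^2e^{\mu/2}\le1-\mu/2$. This proves (4). ∎

## Appendix C. Bounded Iterates

### C.1 Proof of Lemma 5.2

We have $E_0\le\bar E$. Suppose $E_0,\dots,E_{n-1}\le\bar E$, and take all sequence norms over $t<n$. Set
$$b=r_\infty\sqrt T+4NM\sqrt J+6M\sqrt\Gamma,\qquad d=b+2\|X\|.$$
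By (4), item 3, and $4N\kappa\le\mu/16$,
$$r_\infty\sqrt T+\gamma\|Y\|\le b+\Big(1-\frac\mu2\Big)\|X\|+\frac\mu{16}\|\delta\|.\tag{9}$$
The triangle inequality now gives $\|\delta\|\le d+\|\delta\|/16$, so $\|\delta\|\le16d/15$.

By Cauchy–Schwarz, (9), and $\kappa\le\mu/64$,
$$2\langle\delta,X\rangle+\kappa\|\delta\|^2\le2b\|X\|-\mu\|X\|^2+\frac\mu8\|\delta\|\|X\|+\frac\mu{64}\|\delta\|^2.$$
Since $\|X\|\le d/2$, the last two terms sum to at most
$$\mu d^2\Big(\frac1{15}+\frac4{225}\Big)\le\frac{\mu d^2}{10}\le\frac\mu2\big(b^2+\|X\|^2\big).$$
Also, $2b\|X\|\le\mu\|X\|^2/4+4b^2/\mu$. Summing item 2 therefore gives
$$E_n+\frac{\eta\mu}{4}\|X\|^2\le E_0+\frac{5\eta b^2}{\mu}.$$
We have $b^2\le2r_\infty^2T+104M^2(\Gamma+N^2J)$, so the hypotheses bound the right side by $\bar E$. Thus $E_n\le\bar E$, which completes the induction.

Now take $n=T$ and let $S^2=\bar E/(\eta\mu)$. The same estimates give $\|X\|\le2S$ and $b\le S$, hence $\|\delta\|\le6S$. By (5),
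$$\sqrt p\,\|m\|\le2\|X\|+\frac{\|\delta\|}{32}+\frac b2\le5S.$$
Adding the squares proves (2). ∎

### C.2 Proof of Theorem 4.1

Take
$$E_t=\|\theta_t\|_D^2,\qquad R^2=L\bar E,\qquad M=GR^L,\qquad\kappa=\eta G^2R^{2L-2},\qquad J=0.$$
If $E_t\le\bar E$, then $\|\theta_t\|\le R$. Assumption 3.2 and (3) give items 1 and 2. For $t\le n-2$, both $\theta_t$ and $\theta_{t+1}$ lie in this ball, so $c_t\le\kappa|\delta_t|$. This gives item 3.

Finally, $\eta M^2=\kappa L\bar E$ and $N\le\Gamma$. Hence (1) implies the numerical hypotheses of Lemma 5.2. ∎

### C.3 Proof of Theorem 4.4(a)

Take $E_t=\|w_t\|^2$, $M=G\sqrt{\bar E}$, $\kappa=\eta G^2$, and $J$ as in the theorem. The numerical hypotheses hold because $\eta M^2=\kappa\bar E$. Items 1 and 2 follow from $\|\phi\|\le G$. It remains to verify item 3.

Consider one hidden block $v_t$. Its increments are orthogonal to it, so its norm is nondecreasing and
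$$\|\hat v_{t+1}-\hat v_t\|^2=2\Big(1-\frac{\|v_t\|}{\|v_{t+1}\|}\Big)\le\log\frac{\|v_{t+1}\|^2}{\|v_t\|^2}.$$
For $t<n$, we have $|\delta_t|\le r_\infty+2M$. Using $\|v_t\|\ge1$, $G\ge1$, and $\kappa\le1$,
$$\|v_{t+1}\|^2-\|v_t\|^2\le\eta^2\delta_t^2G^2\bar E\le\bar E\big(r_\infty+2\sqrt{\bar E}\big)^2.$$
Telescoping the logarithms and summing over the $K$ blocks gives $\sum_{t<n}\|\hat v_{t+1}-\hat v_t\|^2\le J$ for the concatenated vector $\hat v_t$.

Changing the output layer and the features separately,
$$c_t\le G\|w_{t+1}-w_t\|+G\|w_t\|\,\|\hat v_{t+1}-\hat v_t\|\le\kappa|\delta_t|+M\|\hat v_{t+1}-\hat v_t\|.$$
Minkowski's inequality gives item 3. ∎

## Appendix D. Lower Bounds

In D.1 and D.2, we construct a deterministic sequence of inputs and rewards, padded with zeros if necessary. Assign it to the path $0\to1\to\dots\to T$, started at $0$. Let state $T$ stay put or return to $0$ with equal probability. This is a finite, irreducible, aperiodic chain.

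The unnormalized network has a first-layer vector $v$ followed by $L-1$ scalar weights, all initialized to one. These scalars keep a common value $w$. Write $A=w^{L-1}$. If $w>0$ and $\langle v,x\rangle>0$, an update at input $x$ is
$$X=A\langle v,x\rangle,\qquad w^+=w+\eta\delta X/w,\qquad v^+=v+\eta\delta Ax.\tag{10}$$
If $x=0$ or $\langle v,x\rangle<0$, the output and the entire gradient vanish.

Throughout, $\rho=\|v\|$. In the plane, $\mathbf e=v/\rho$, and $\mathbf e_\perp$ is a unit vector orthogonal to it.

### D.1 Proof of Theorem 4.3(a)

Let $v_0\in\mathbb R^2$ be a unit vector and $n=\lfloor T/4\rfloor\ge T/8$. Each cycle below takes two steps.

*Growth of the weights.* Present $\mathbf e/(2w^L)$ with reward one, followed by the zero input. If $\rho=w$, then $X=\delta=1/2$, and both $w$ and $\rho$ increase by $\eta/(4w)$. After $n$ cycles,
$$\rho^2=w^2\ge1+\eta T/16.$$
The assumption on $\eta$ now gives $\eta A^2\ge16/\gamma$.

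*Explosion.* Present $x$ with reward zero, followed by $x'$, where
$$x=\frac\gamma8\mathbf e+\frac12\mathbf e_\perp,\qquad x'=\frac12(\mathbf e-\mathbf e_\perp).$$
Then $X=\gamma A\rho/8$, $Y=A\rho/2$, and $\delta=3\gamma A\rho/8$. By (10), $w$ increases and $v^+=\rho(\mathbf e+sx)$, where $s=3\gamma\eta A^2/8\ge6$. Hence
$$\|v^+\|\ge3\rho,\qquad\langle v^+,x'\rangle\le\frac\rho2\Big(1-\frac{3s}8\Big)<0.$$
The step at $x'$ therefore changes nothing, and the cycle can be repeated with the new direction $\mathbf e$. In the $n$-th such cycle, $X\ge\gamma3^{n-1}/8$. The construction takes $4n\le T$ steps. ∎

### D.2 Proof of Theorem 4.4(b)

Let $Q(x)=w\,\sigma(\langle\mathbf e,x\rangle)$, with $v\in\mathbb R^2$ and $w_0=\|v_0\|=1$. At an active input,
$$w^+=w+\eta\delta\langle\mathbf e,x\rangle,\qquad v^+=v+\eta\delta\frac w\rho\langle\mathbf e_\perp,x\rangle\mathbf e_\perp.$$

*Growth of the output weight.* Run $\lfloor T/4\rfloor$ cycles with input $\mathbf e/(2w)$ and reward one, followed by the zero input. As above, $w^2\ge\eta T/16$. The vector $v$ is unchanged.

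*Rotations.* Run $k=\lfloor(\log T)/2\rfloor$ cycles with reward zero and inputs
$$x=\frac\gamma8\mathbf e+\frac{16\rho^2}{3\gamma\eta w^2}\mathbf e_\perp,\qquad x'=\frac12(\mathbf e-\mathbf e_\perp).$$
At $x$, we have $\delta=3\gamma w/8$, so
$$w^+=w\Big(1+\frac{3\gamma^2\eta}{64}\Big),\qquad v^+=\rho(\mathbf e+2\mathbf e_\perp).$$
Since $\langle v^+,x'\rangle<0$, the step at $x'$ changes nothing.

During these cycles, $\rho^2\le5^k\le T^{0.81}$ and $\eta w^2\ge T/(16\log^2T)$. Thus $\|x\|\le1$ for $T\ge T_0(\gamma)$. Using $2k\ge(\log T)/2$ and $\log(1+u)\ge u/2$ on $[0,1]$, the final weight $\bar w$ satisfies
$$\bar w^2\ge\frac{\eta T}{16}\,T^{\gamma^2\min(\eta,1)/100}.$$

*Large predictions.* Present $\mathbf e/2$ for $\lceil1/\eta\rceil$ steps with reward zero. Between consecutive predictions, $v$ is unchanged and $w$ is multiplied by $1-\eta(1-\gamma)/4$. By Bernoulli's inequality, all these predictions are at least $3\bar w/8$. Their squares sum to at least $9\bar w^2/(64\eta)$, which gives the claim. The construction takes at most $T/2+2\log T+1\le T$ steps. ∎

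### D.3 Proof of Theorem 4.3(b)

**The chain.** Choose $\rho_1\ge8$, depending on $\lambda$ and $L$, such that
$$\omega:=64^{L-1}\lambda^L\rho_1^{-2L}\le2^{-13}.$$
Let $\rho_i=32^{i-1}\rho_1$ and $c=512^{-L}/480$. Let $k$ be the largest index with $\rho_k^2\le c\eta T$. As $T\to\infty$, we have $k\to\infty$, $k=O(\log T)$, and eventually $\eta\le1$.

The chain starts at a hub with input zero. From the hub, it moves to leaf $i\le k$ with probability $2^{i-k-2}$ and to a probe with probability $1/T$. Otherwise it stays. Every other state returns to the hub, and all rewards equal one. Each state moves to the hub with probability at least $1/4$, so the mixing time is $O(1)$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. Leaf $i$ has input $\rho_i^{-L}\mathbf e_i$, and the probe has input $\mathbf e_k$. Initialize $v=(1,\dots,1)/\sqrt k$, and let $v_i$ denote its coordinates.

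We analyze the process that skips updates at the probe. It agrees with the algorithm up to and including the first prediction there. Only leaves cause updates, and at a leaf, $\delta=1-X$.

**An invariant.** We show by induction that
$$0<v_i\le3\rho_i\ \text{ for all }i,\qquad\rho\ge1,\qquad\rho/2\le w\le2\rho.\tag{11}$$
Suppose (11) has held so far. Then $\rho\le4\rho_k\le4\sqrt{\eta T}$. At leaf $i$, the identity $\eta(\eta T)^{L-1}=\lambda^L$ gives
$$\kappa':=\eta A^2\rho_i^{-2L}\le\frac{\omega\rho^2}{16\eta T}\le\omega,\qquad\Big(\frac{v_i}{2\rho_i}\Big)^L\le X\le\Big(\frac{2\rho}{\rho_i}\Big)^L.\tag{12}$$
If $\delta\ge0$, then $v_i\le2\rho_i$, and $v_i$ increases by at most $\sqrt{\eta\kappa'}\le1$. If $\delta<0$, then $\rho>\rho_i/2$, and $v_i$ and $w$ decrease by at most $\omega v_i$ and $4\omega w$. So the bounds on $v_i$ persist, and $w$ stays positive.

Let $\ell_i=\|(v_i,\dots,v_k)\|$. The coordinate bounds give $\rho\le\ell_i+\rho_i/8$. A decrease in $\ell_i$ requires $\rho>\rho_i/2$, and leaves $\ell_i\ge(1-\omega)3\rho_i/8\ge\rho_i/4$. Therefore,
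$$\min(\ell_i,\rho_i/4)\ \text{ is nondecreasing in time.}\tag{13}$$
Taking $i=1$ shows that $\rho\ge1$ persists.

Every earlier norm $\rho'$ is at most $64$ times the new norm $\rho$. This follows directly from (13) if $\rho'<\rho_1/4$. Otherwise, take the largest $i$ with $\rho'\ge\rho_i/4$. Then $\rho'\le8\rho_i$, and (13) gives $\rho\ge\rho_i/8$.

It remains to compare $w$ and $\rho$. By (10), an update changes $\rho^2$ by
$$\eta(2\delta X+\kappa'\delta^2)\le\eta(2-\delta^2),$$
so $\sum\delta^2\le2T$ over the leaf visits so far. It changes $w^2-\rho^2$ by $\eta\kappa'\delta^2(v_i^2/w^2-1)$, which is at most $3\eta\kappa'\delta^2$ in absolute value. Summing and using (12),
$$|w^2-\rho^2|\le\omega(64\rho)^2\le\rho^2/2.$$
This proves (11).

**Growth.** Say that stage $i$ starts when stage $i-1$ ends, and ends when $\ell_i\ge\rho_i/8$. By (13), this bound then holds permanently.

During stage $i$, we have $\rho<\rho_i/4$, so $X\le1/2$ at leaf $i$. Each visit there increases $v_i$ by at least $\eta A\rho_i^{-L}/2$. For $i\ge2$, we have $w\ge\rho_{i-1}/16=\rho_i/512$, so the stage needs at most $512^L\rho_i^2/\eta$ such visits. Stage one has $w\ge1/2$ and needs at most $2^L\rho_1^{L+1}/\eta$ visits.

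Call each draw at the hub a round. Rounds are independent and last at most two steps. For large $T$, the expected number of rounds needed for all stages is at most
$$\frac{2^{L+k+1}\rho_1^{L+1}}{\eta}+\frac{512^L}{\eta}\sum_{i=2}^k2^{k-i+2}\rho_i^2\le\frac{6\cdot512^L\rho_k^2}{\eta}\le\frac T{80}.$$
By Markov's inequality, all stages finish within $T/4$ rounds with probability at least $0.95$.

The first probe occurs in a round in $(T/4,T/2]$ with probability tending to $e^{-1/4}-e^{-1/2}>0.17$. Both events therefore occur with probability at least $1/10$. On their intersection, the probe is visited at a time $t<T$, with $v_k\ge\rho_k/8$ and $w\ge\rho_k/16$. Since $\rho_k^2>c\eta T/1024$,
$$m_t^2\ge(\rho_k/16)^{2L}\ge(2^{-18}c)^L\lambda^LT.$$
This proves the claim with $c_L=(2^{-18}c)^L$. ∎

## Appendix E. Removing the Dependence on $T$

**Corollary E.1.** Under Assumptions 3.1 and 3.2, there is a deterministic, piecewise constant schedule
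$$\eta_t\asymp t^{-(1-1/L)}(\log\log t)^{-1/L}$$
with the following property. If the target network is refreshed whenever the stepsize changes, then with probability at least $1-\beta$,
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\big(p\,m_t^2+\delta_t^2\big)\le4880\,(1+4^L)\,\frac{r_\infty^2}{\mu^2}.$$

*Proof.* For stage $k\ge0$, set
$$\bar E_k=4^k\big(1+4\|\theta_0\|^2+40r_\infty^2/\mu\big),\qquad\beta_k=\frac{\beta}{(k+2)^2}.$$
Choose $\eta_k$ to give equality in the second condition of (1). Run for $T_k=\lfloor\mu\bar E_k/(40r_\infty^2\eta_k)\rfloor\ge1$ steps, keeping the weights and the buffer from the preceding stage.

If the earlier stages succeeded, stage $k$ starts with $\|\theta\|_D^2\le\bar E_k/4$. Theorem 4.1 then applies conditionally on the history. Since $\sum_k\beta_k\le\beta$, all stages succeed with probability at least $1-\beta$. By (2), stage $k$ contributes at most $4880\,r_\infty^2T_k/\mu^2$ to the sum.

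Finally, $T_k\asymp4^{kL}\log(k+2)$, $\eta_k\asymp4^{-k(L-1)}/\log(k+2)$, and $T_k/T_{k-1}\to4^L$. These relations give both the schedule and the bound. ∎
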